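# Repeatability and Chaos in Slowly Switched Systems with Multiple Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switching among input-to-state stable (ISS) systems with distinct equilibria is known to keep solutions ultimately bounded, provided that the ISS-Lyapunov functions are comparable at infinity and the average dwell time exceeds a threshold independent of the chatter bound $N_0$. This paper asks whether the switching signal also determines the motion inside the trapping set, that is, whether the system is ISS about its undisturbed nominal motion. For continuously differentiable continuous-time subsystems with Hurwitz linearizations, the answer is yes above an explicit average dwell time, which may depend on $N_0$. This dependence cannot be removed. We exhibit two planar quadratic subsystems, with quadratic Lyapunov functions, whose exact threshold is bounded in $N_0$ when the equilibria coincide, but has order $2^{N_0}/N_0$ at every nonzero separation of at most one. The obstruction is chaos under periodic switching. Finally, a three-dimensional polynomial example shows that, without Hurwitz linearizations, alternating between two subsystems can be chaotic for every sufficiently long dwell time.

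## I. Introduction

A switched system follows one member of a family of vector fields at a time. When the members regulate the state to different operating points, a switching signal is a plan: it says which point to approach and for how long. One expects two things of such a plan. The state should remain in a known region, and executing the plan twice should produce nearly the same motion.

The first expectation has been studied extensively. For a common equilibrium, average dwell-time conditions give asymptotic stability [2] and ISS [3]; converse results and limitations appear in [4], [5]. For distinct equilibria, trapping sets and limit sets are studied in [6]–[10]. Veer and Poulakakis [1] added disturbances. They proved ultimate boundedness for ISS subsystems whose Lyapunov functions have bounded ratios at infinity, with one dwell-time threshold serving every chatter bound $N_0$. They also observed that their trapping set need not be invariant and does not shrink to a point as the disturbance vanishes. Accordingly, they obtain ISS only when the equilibria coincide.

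The second expectation belongs to the theory of convergent and contracting systems [11], [12]. Dwell-time conditions for contraction are given in [13]–[15]. These rest on contraction or expansion rates that hold uniformly over the region where solutions evolve, and the hypotheses of [1] supply no such rates. In the negative direction, stable systems can fail to entrain to periodic inputs [16], [17], but those examples do not concern arbitrarily slow switching. Horseshoes under slow periodic switching are known for non-isochronous planar oscillators [18], whose subsystems are not asymptotically stable.

This paper asks whether the systems of [1] are ISS about their nominal motion, and how slow the switching must be. We call this property *repeatability*. It reduces to ordinary ISS when the equilibria coincide. Three results are proved, all in continuous time.

1. If the subsystems are continuously differentiable and have Hurwitz linearizations, then an explicit average dwell time gives repeatability for each $N_0$. No subsystem needs to be globally contracting.
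2. No threshold independent of $N_0$ exists in general. For a planar quadratic pair, an arbitrarily small separation of the equilibria changes the exact threshold from $O(1)$ to order $2^{N_0}/N_0$, which matches the bound in the first result. This pair has chaotic periodic switching signals of every average dwell time.
3. If the Hurwitz hypothesis is dropped, the threshold can be infinite even for $N_0=1$.

Thus the familiar independence of the dwell-time threshold from $N_0$ survives the separation of equilibria for boundedness, but not for repeatability. To our knowledge this has not been observed before.

Several ingredients are borrowed. The sublevel-set construction comes from [1], [6], and the use of matrix measures from contraction theory [12], [14]. Chaos is established by stretching along paths [19], [20]. The planar example uses the energy-preserving quadratic term of Burgers' model [21], and the spatial example uses shear in the spirit of [22].

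Section II states the results, and Section III constructs the constants in the dwell-time bound. Section IV contains the proofs, with three lemmas deferred to the appendices. Section V discusses implementation, and Section VI concludes.

### Notation

The Euclidean norm and its induced norms are written $\|\cdot\|$. Disturbances are bounded and piecewise continuous, with $\|d\|_\infty=\sup_{t\ge0}\|d(t)\|$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. The letter $C$ denotes a positive constant that may change from line to line and never depends on the switching signal. A path is a continuous map on a compact interval, and a subpath is its restriction to a compact subinterval.

## II. Main Results

### A. Switched Systems and Repeatability

Let $\mathcal P$ be finite, and consider

$$\dot x=f_{\sigma(t)}(x,d(t)),\qquad x\in\mathbb R^n,\quad d(t)\in\mathbb R^m. \tag{1}$$

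Each $f_p$ is continuously differentiable, and $x_p^*$ is the unique zero of $f_p(\cdot,0)$. The signal $\sigma:[0,\infty)\to\mathcal P$ is piecewise constant and right-continuous. Let $N_\sigma(t,s)$ count its switches in $[s,t]$. For an integer $N_0\ge1$ and a real $N_{\rm a}>0$, let $\mathcal S(N_0,N_{\rm a})$ consist of the signals with

$$N_\sigma(t,s)\le N_0+\frac{t-s}{N_{\rm a}}\qquad\text{for all }t\ge s\ge0. \tag{2}$$

Counting on half-open intervals gives the same class. The first assumption is that of [1, Theorem 2].

**Assumption 1.** There are continuously differentiable functions $V_p$, a constant $\lambda>0$ and $\underline\alpha,\overline\alpha,\hat\alpha\in\mathcal K_\infty$ such that, for all $p,q,x,d$,

$$\underline\alpha(\|x-x_p^*\|)\le V_p(x)\le\overline\alpha(\|x-x_p^*\|),$$

$$\frac{\partial V_p}{\partial x}f_p(x,d)\le-\lambda V_p(x)+\hat\alpha(\|d\|),\qquad \limsup_{\|x\|\to\infty}\frac{V_q(x)}{V_p(x)}<\infty .$$

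**Assumption 2.** Each matrix $A_p=\partial_xf_p(x_p^*,0)$ is Hurwitz.

The *nominal motion* $\bar x_\sigma$ is the solution of (1) with $d=0$ and $x(0)=x^*_{\sigma(0)}$.

**Definition 1.** System (1) is *repeatable* over $\mathcal S(N_0,N_{\rm a})$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that

$$\|x(t)-\bar x_\sigma(t)\|\le\beta(\|x(0)-x^*_{\sigma(0)}\|,t)+\gamma(\|d\|_\infty) \tag{3}$$

for all $\sigma$ in this class and all $x(0)$, $d$ and $t\ge0$. The infimum of the values $N_{\rm a}$ with this property is denoted by $N_{\rm a}^*(N_0)\in[0,\infty]$.

This is an initial-value version of input-to-state convergence [11]. If the equilibria coincide, then $\bar x_\sigma$ is constant and (3) is ISS.

**Theorem 1.** *Under Assumptions 1 and 2, $N_{\rm a}^*(N_0)<\infty$ for every $N_0$. More precisely, (1) is repeatable over $\mathcal S(N_0,N_{\rm a})$ whenever condition (9) of Section III holds, and $\gamma$ can be taken linear near zero.*

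Condition (9) compares the contraction near the equilibria with the average expansion over the levels that a burst of switches can reach. It has two consequences.

**Corollary 1.** *Under Assumptions 1 and 2, suppose that the Jacobians $\partial_xf_p$ are bounded on $\mathbb R^n\times\{\|d\|\le1\}$, or that $n=1$. Then $\sup_{N_0}N_{\rm a}^*(N_0)<\infty$.*

**Corollary 2.** *Let Assumptions 1 and 2 hold with $V_p(x)=(x-x_p^*)^{\rm T}S_p(x-x_p^*)$, and put $\mu_\infty=\max_{p,q}\lambda_{\max}(S_p^{-1}S_q)$. Suppose that $\|\partial_xf_p(x,d)\|\le C(1+\|x\|^k)$ for $\|d\|\le1$, where $k>0$. Then, with a constant independent of $N_0$,*

$$N_{\rm a}^*(N_0)\le\begin{cases}C\,\mu_\infty^{kN_0/2}/N_0,&\mu_\infty>1,\\ C\,N_0^k,&\mu_\infty=1.\end{cases} \tag{4}$$

### B. Chaos Under Slow Switching

**Definition 2.** A map $F$ is *chaotic on $L\ge2$ symbols* if there are disjoint compact sets $X_1,\dots,X_L$ such that, for every sequence $(i_j)_{j\ge0}$ in $\{1,\dots,L\}$, some $x$ satisfies $F^j(x)\in X_{i_j}$ for all $j\ge0$. A periodic signal is chaotic if its zero-input period map is.

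Such a period map has a compact forward-invariant set on which it factors onto the full shift. Its topological entropy there is at least $\ln L$. Solutions with different constant itineraries do not approach each other, so no class containing a chaotic signal is repeatable. Changing the reference motion in (3) would not help.

For $y\in\mathbb R^2$, put

$$g(y)=-y+(100+y_2)Jy,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad H=\frac14\begin{bmatrix}-3&7\\1&3\end{bmatrix},$$

and consider the pair

$$f_1(x,d)=g(x)+d,\qquad f_2(x,d)=Hg(H(x-v))+d. \tag{5}$$

Its equilibria are $0$ and $v$.

**Theorem 2.** *For every $v$, the pair (5) satisfies Assumptions 1 and 2 with quadratic functions $V_p$ and $\mu_\infty=4$.*

*(i) If $v=0$, then $N_{\rm a}^*(N_0)\le\ln4$ for every $N_0$.*

*(ii) If $0<\|v\|\le1$, there are $c_1,c_2>0$, depending on $v$, such that for all sufficiently large $N_0$,*

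$$c_1\frac{2^{N_0}}{N_0}\le N_{\rm a}^*(N_0)\le c_2\frac{2^{N_0}}{N_0}. \tag{6}$$

*Moreover, $\mathcal S(N_0,c_12^{N_0}/N_0)$ contains a periodic signal that is chaotic on two symbols. If two of the corresponding solutions have different symbols at the end of a period, they are at least $1/2$ apart at some instant of that period.*

The first bound in (4) is therefore of optimal order for $k=1$ and $\mu_\infty=4$. The distance $1/2$ shrinks neither with $v$ nor as the average dwell time grows. By Corollary 1, the threshold cannot be unbounded for scalar or affine systems satisfying the two assumptions. Hence the dimension and degree of (5) are minimal.

The last result concerns Assumption 2. In $\mathbb R^3$, let $v=(1,0,1)/\sqrt2$ and

$$\tilde g(y)=-\|y\|^4y+y_3\,(-y_2,y_1,0)^{\rm T},$$

$$f_1(x,d)=\tilde g(x)+d,\qquad f_2(x,d)=-\tilde g(v-x)+d. \tag{7}$$

**Theorem 3.** *The pair (7) satisfies Assumption 1. For every sufficiently large $T$, the periodic signal that spends time $T$ in subsystem 2 and then time $T$ in subsystem 1 is chaotic on at least $T/500$ symbols. In particular, $N_{\rm a}^*(N_0)=\infty$ for every $N_0\ge1$.*

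Here slower switching yields more symbols, although the sets $X_i$ have diameter $O(T^{-1/4})$. Neither theorem asserts that the chaotic set is an attractor.

## III. Set Constructions and Explicit Bounds

Throughout this section, Assumptions 1 and 2 hold.

### A. Contraction and Expansion Rates

Choose $Q_p\succ0$ with $Q_pA_p+A_p^{\rm T}Q_p\prec0$, and choose $b\ge0$ with $Q_q\preceq e^{2b}Q_p$ for all $p,q$. Let $\Lambda_p(x,d)$ be the least number such that

$$Q_p\,\partial_xf_p(x,d)+\partial_xf_p(x,d)^{\rm T}Q_p\preceq2\Lambda_p(x,d)Q_p.$$

By continuity, there are $\nu,\kappa>0$ and $\bar d\in(0,1]$ such that $\hat\alpha(\bar d)\le\lambda\kappa/2$ and

$$\Lambda_p(x,d)\le-\nu\qquad\text{if }V_p(x)\le\kappa,\ \|d\|\le\bar d.$$

For $\|d\|_\infty\le\bar d$, every set $\{V_p\le s\}$ with $s\ge\kappa$ is then forward invariant for subsystem $p$. Fix a continuous nondecreasing function $\ell:[\kappa,\infty)\to[0,\infty)$ with

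$$\Lambda_p(x,d)\le\ell(s)-\nu\qquad\text{if }V_p(x)\le s,\ \|d\|\le\bar d.$$

### B. Levels Reached by a Burst

As in [1], [6], let

$$\omega(s)=\max_{p,q}\ \max_{V_p(x)\le s}V_q(x).$$

Define

$$\mu=\sup_{s\ge\kappa}\frac{\omega(s)}s,\qquad\tau=\frac{2\ln\mu}{\lambda}. \tag{8}$$

We have $1\le\mu<\infty$. Indeed, $V_q\le\omega(\kappa)$ on $\{V_p\le\kappa\}$, and $V_q/V_p$ is bounded outside this set by Assumption 1.

Let $\kappa\le\omega_0\le\omega_1\le\cdots$ be any sequence with the following property. If $V_{\sigma(0)}(x(0))\le\kappa$ and $\|d\|_\infty\le\bar d$, then, for any signal, $V_{\sigma(t)}(x(t))\le\omega_i$ as long as at most $i$ switches have occurred. By the invariance noted above, the iterates $\omega_0=\kappa$, $\omega_{i+1}=\omega(\omega_i)$ always qualify.

### C. The Dwell-Time Bound

For $N_{\rm a}>\tau$, put

$$M=\left\lfloor\frac{N_0}{1-\tau/N_{\rm a}}\right\rfloor,\qquad\bar\ell_M=\frac1M\sum_{i=1}^M\ell(\omega_i).$$

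The condition in Theorem 1 is

$$N_{\rm a}>\tau\qquad\text{and}\qquad\nu N_{\rm a}>b+\tau\bar\ell_M. \tag{9}$$

If $N_{\rm a}>(N_0+1)\tau$, then $M=N_0$. Consequently, Theorem 1 gives

$$N_{\rm a}^*(N_0)\le\max\left\{(N_0+1)\tau,\ \frac b\nu+\frac{\tau}{\nu N_0}\sum_{i=1}^{N_0}\ell(\omega_i)\right\}. \tag{10}$$

## IV. Proofs

### A. Repeatability

Part (i) of the following lemma is a variant of the estimate in [1]. Part (ii) bounds the total expansion away from the equilibria. The proof is in Appendix A.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $N_{\rm a}>\tau$ and $\sigma\in\mathcal S(N_0,N_{\rm a})$. Write $V(t)=V_{\sigma(t)}(x(t))$, $r=\|x(0)-x^*_{\sigma(0)}\|$ and $a=\frac\lambda2(1-\tau/N_{\rm a})$.*

*(i) Solutions exist for all $t\ge0$, and*

$$V(t)\le\mu^{N_0}\max\{V(0)e^{-at},\ \kappa,\ 2\hat\alpha(\|d\|_\infty)/\lambda\}.$$

*(ii) There is a continuous nondecreasing function $K$, independent of $\sigma$, such that for $\|d\|_\infty\le\bar d$ and $t\ge s\ge0$,*

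$$\int_{[s,t]\cap\{V>\kappa\}}\ell(V(u))\,du\le K(r)+\tau\bar\ell_MN_\sigma(t,s).$$

*Proof of Theorem 1.* Let (9) hold, and suppose first that $\|d\|_\infty\le\bar d$. Let $\Phi(t,s)$ be the transition matrix of the variational equation

$$\dot z=\partial_xf_{\sigma(t)}(x(t),d(t))z.$$

The quantity $\ln(z^{\rm T}Q_\sigma z)^{1/2}$ increases by at most $b$ at a switch. Its derivative is at most $-\nu$ when $V\le\kappa$, and at most $\ell(V)-\nu$ otherwise. Lemma 1(ii) and (2) therefore give

$$\|\Phi(t,s)\|\le K_1(r)e^{-a_1(t-s)},\qquad a_1=\nu-\frac{b+\tau\bar\ell_M}{N_{\rm a}}>0. \tag{11}$$

Here $K_1$ is positive, continuous, nondecreasing and independent of $\sigma$ and $d$.

Let $\tilde x$ be the solution with input $d$ and initial state $x^*_{\sigma(0)}$. Integrating (11) over the segment of initial states from $x^*_{\sigma(0)}$ to $x(0)$ gives

$$\|x(t)-\tilde x(t)\|\le rK_1(r)e^{-a_1t}.$$

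Next consider the solutions from $x^*_{\sigma(0)}$ with inputs $\epsilon d$, $0\le\epsilon\le1$. By Lemma 1(i), they stay in a fixed compact set, on which $\|\partial_df_p\|\le C$. Their derivative with respect to $\epsilon$ is $\int_0^t\Phi(t,s)\,\partial_df_{\sigma(s)}\,d(s)\,ds$. Hence

$$\|\tilde x(t)-\bar x_\sigma(t)\|\le c\|d\|_\infty,\qquad c=CK_1(0)/a_1.$$

If $\|d\|_\infty>\bar d$, apply Lemma 1(i) to both $x$ and $\bar x_\sigma$, and compare each with $x^*_{\sigma(t)}$. This gives

$$\|x(t)-\bar x_\sigma(t)\|\le\underline\alpha^{-1}(\mu^{N_0}\overline\alpha(r)e^{-at})+G(\|d\|_\infty),$$

where $G(s)=2\underline\alpha^{-1}(\mu^{N_0}\kappa)+\underline\alpha^{-1}(2\mu^{N_0}\hat\alpha(s)/\lambda)$. Both cases are covered by (3) with

$$\beta(r,t)=rK_1(r)e^{-a_1t}+\underline\alpha^{-1}(\mu^{N_0}\overline\alpha(r)e^{-at}),$$

$$\gamma(s)=cs+(s/\bar d)\,G(\max\{s,\bar d\}).$$

The function $\gamma$ is linear on $[0,\bar d]$. Finiteness of $N_{\rm a}^*(N_0)$ follows from (10). ∎

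*Proof of Corollary 1.* By (9), it suffices to make $\ell(\omega_i)$ bounded in $i$. If the Jacobians are bounded, $\ell$ can be taken constant.

If $n=1$, then $V_p'$ vanishes only at $x_p^*$, so it has the sign of $x-x_p^*$. Thus $f_p(x,d)$ points toward $x_p^*$ whenever $V_p(x)\ge\kappa$ and $\|d\|\le\bar d$. The smallest interval containing all the sets $\{V_p\le\kappa\}$ is therefore invariant under every signal, and $\omega_i$ can be taken constant. ∎

*Proof of Corollary 2.* Let $D=\max_{p,q}V_q(x_p^*)^{1/2}$. The triangle inequality gives

$$\omega(s)^{1/2}\le(\mu_\infty s)^{1/2}+D, \tag{12}$$

and we may take $\ell(s)=C(1+s^{k/2})$.

If $\mu_\infty>1$, the iterates of $\omega$ satisfy $\omega_i\le C\mu_\infty^i$. Summing the geometric series in (10) gives the first bound.

If $\mu_\infty=1$, they satisfy $\omega_i\le C(1+i)^2$. For $N_{\rm a}>2\tau$ we have $M\le2N_0$, hence $\bar\ell_M\le CN_0^k$. Condition (9) gives the second bound. ∎

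### B. The Planar Pair

We use the following standard criterion [19], [20].

**Lemma 2.** *Let $F$ be continuous, let $X_1,\dots,X_L$ be disjoint compact sets, and let $\Gamma_i$ be a nonempty family of paths in $X_i$. Suppose that, for all $i,j$, every path in $\Gamma_i$ has a subpath whose image under $F$ belongs to $\Gamma_j$. Then $F$ is chaotic on $L$ symbols.*

*Proof.* Given $(i_j)$, take a path $\pi_0\in\Gamma_{i_0}$. By induction there are nested compact intervals $I_j$ with $F^j\circ\pi_0|_{I_j}\in\Gamma_{i_j}$. For $s\in\bigcap_jI_j$, the point $\pi_0(s)$ has the required itinerary. ∎

In polar coordinates, $\dot y=g(y)$ reads

$$\dot r=-r,\qquad\dot\theta=100+r\sin\theta. \tag{13}$$

Let $\Theta(t;r,\theta)\in\mathbb R$ be the angle at time $t$ of the solution starting from $(r,\theta)$. For large $r$, a direction near $\theta=0$ repels very strongly. Solutions on its two sides end almost a full turn apart, as the next lemma shows. Its proof is in Appendix B.

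**Lemma 3.** *There are a constant $C$ and a smooth function $\vartheta(r)$, defined for large $r$, with $|\vartheta(r)|\le C/r$ and $|\vartheta'|,|\vartheta''|\le C$, such that the following holds for all large $R$. If $|r-R|\le1$, $|\theta|\le\pi/3$, $T\ge\ln R$ and*

$$\pm(\theta-\vartheta(r))\ge e^{-r/10},$$

*then, with the same sign,*

$$|\Theta(T;r,\theta)-\Theta(T;R,\pm\pi)|\le C(e^{-R/6}+|r-R|).$$

When $v\ne0$, a burst of switches carries the origin to a distant point of this repelling curve, with only polynomial distortion. The proof is in Appendix C.

**Lemma 4.** *Let $0<\|v\|\le1$. There is $C=C(v)$ such that, for every large even $N$, there are durations $t_1,\dots,t_{N-1}>0$ with the following properties. Let $B$ be the zero-input flow map obtained by running subsystems $2,1,2,\dots,2$ of (5) for these durations, and let $R=\|B(0)\|$. Then*

$$2^N/C\le R\le C2^N,\qquad\arg B(0)=\vartheta(R),$$

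*and $\|DB\|$, $\|(DB)^{-1}\|$ and $\|D^2B\|$ are at most $R^C$ on the ball $\|x\|\le R^{-C}$.*

*Proof of Theorem 2.* Let $\psi=\arctan(1/3)$ and $u=(\cos\psi,\sin\psi)^{\rm T}$. Direct calculation gives

$$HJu=2u,\qquad Hu=\tfrac12Ju. \tag{14}$$

Thus $H^2=I$, and $H$ has singular values $2$ and $1/2$. The functions $V_1=\|x\|^2$ and $V_2=\|H(x-v)\|^2$ have $\mu_\infty=4$, and along subsystem $p$,

$$\dot V_p\le-2V_p+4V_p^{1/2}\|d\|\le-V_p+4\|d\|^2.$$

Both linearizations have eigenvalues $-1\pm100\,\mathrm i$. Hence Assumptions 1 and 2 hold.

If $v=0$, then $V_q\le4V_p$ everywhere. By [3, Theorem 3.1], decay at rate $\lambda$ and a global ratio bound $\mu$ imply ISS for $N_{\rm a}>\ln\mu/\lambda$ and every $N_0$. This proves (i). The upper bound in (6) is Corollary 2 with $k=1$.

It remains to construct the chaotic signal. Fix $v$, take $N\in\{N_0-1,N_0\}$ even, and let $B$ and $R$ be given by Lemma 4. Below, $o(1)$ refers to $N\to\infty$ and is uniform on the sets considered.

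*Step 1: The signed distance from the repelling curve.* Near the origin, put

$$h(x)=\arg B(x)-\vartheta(\|B(x)\|),\qquad\xi=\nabla h(0).$$

Then $h(0)=0$. Near $B(0)$, the function $z\mapsto\arg z-\vartheta(\|z\|)$ has bounded first and second derivatives. Its gradient has norm at least $1/\|z\|$, because of its angular component. After enlarging $C$, Lemma 4 gives

$$\|\xi\|\ge R^{-C},\qquad|h(x)-\xi^{\rm T}x|\le R^C\|x\|^2,\qquad\|B(x)-B(0)\|\le R^C\|x\| \tag{15}$$

for $\|x\|\le R^{-C}$.

*Step 2: The signal.* For $t\ge\ln R$, we have $\partial_t\Theta(t;R,\pi)\ge99$. We can therefore choose $T\in[R/20,R/20+1]$ with

$$\Theta(T;R,\pi)\equiv\arg\xi\pmod{2\pi}.$$

One period of the signal consists of the burst followed by time $T$ in subsystem 1. The period $\Pi$ exceeds $R/20$ and contains $N$ switches. An interval of length $s$ contains at most $N(1+s/\Pi)$ switches. Hence the signal belongs to $\mathcal S(N_0,c_12^{N_0}/N_0)$ for some $c_1=c_1(v)>0$.

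Let $F$ be the period map, and put $\rho=Re^{-T}$. Since $\rho$ is exponentially small in $R$, (15) shows that

$$\|B(x)\|=R+o(1),\qquad\|F(x)\|=\rho(1+o(1))\qquad\text{for }\|x\|\le2\rho. \tag{16}$$

*Step 3: Stretching.* Let $\phi$ be the polar angle measured from $\xi$. In the annulus $\rho/2\le\|x\|\le2\rho$, define the sectors

$$X_1=\{\pi/4\le\phi\le3\pi/4\},\qquad X_2=\{5\pi/4\le\phi\le7\pi/4\}.$$

On the two radial edges of either sector, $\xi^{\rm T}x=\pm\|\xi\|\|x\|/\sqrt2$, with opposite signs. By (15), on these edges $h$ has the same sign as $\xi^{\rm T}x$, and for large $N$,

$$|h(x)|\ge R^{-C}\rho/4\ge e^{-\|B(x)\|/10}.$$

The last inequality uses $\rho\ge e^{-R/20}$.

The function

$$\Psi(x)=\Theta(T;\|B(x)\|,\arg B(x))-\Theta(T;R,-\pi)$$

is continuous on $\|x\|\le2\rho$ and equals $\phi(F(x))$ modulo $2\pi$. By Lemma 3 and (16), it is $o(1)$ on one radial edge of each sector and $2\pi+o(1)$ on the other.

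Let $\Gamma_i$ be the family of paths in $X_i$ joining its radial edges. By (16), the image of such a path lies in the annulus. Along that image, the continuous angle $\Psi$ covers $[\pi/4,7\pi/4]$. The image therefore has a subpath in each of $\Gamma_1$ and $\Gamma_2$. Lemma 2 proves chaos on two symbols, and with it the lower bound in (6).

*Step 4: Separation.* Let $x,x'\in X_1\cup X_2$, with $F(x)\in X_1$ and $F(x')\in X_2$. The final angles of the two solutions are at least $\pi/2$ apart on the circle. At time $\ln R$ after the burst, both radii equal $1+o(1)$ by (16).

From that time on, the integral of either radius is at most $1+o(1)$. Gronwall's inequality applied to (13) shows that an angular distance $\Delta$ grows to at most $e\Delta+o(1)$. Hence $\Delta\ge\pi/(2e)-o(1)$ at that time. The Euclidean distance is then at least

$$2\sin\frac{\pi}{4e}-o(1)>\frac12.\qquad∎$$

### C. The Spatial Pair

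*Proof of Theorem 3.* Use the coordinate $y=x$ in subsystem 1 and $y=v-x$ in subsystem 2. Then $\dot y=\tilde g(y)\pm d$, and each switch replaces $y$ by $v-y$.

Let $U(r)=re^{-1/(4r^4)}$, with $U(0)=0$, and put $V_p=U(\|y\|)$. These functions are continuously differentiable, and $U\in\mathcal K_\infty$. Since

$$U'(r)=(1+r^{-4})e^{-1/(4r^4)}\le2,\qquad r^5U'(r)\ge U(r),$$

we have $\dot V_p\le-V_p+2\|d\|$. Also $V_1/V_2\to1$ at infinity. Thus Assumption 1 holds.

Now set $d=0$, and write $r=\|y\|$. Along $\tilde g$, the ratio $y_3/r$ is constant, $\dot r=-r^5$, and the azimuth $\theta$ about the third axis satisfies $\dot\theta=y_3$. Since $\frac d{dt}r^{-3}=3r$,

$$r(T)=(r(0)^{-4}+4T)^{-1/4},\qquad\theta(T)-\theta(0)=\frac{y_3(0)}{3r(0)}\big(r(T)^{-3}-r(0)^{-3}\big). \tag{17}$$

Let $F(y)$ be the time-$T$ image of $z=v-y$ under this flow. The period map is $F^2$. Put $\rho=(1+4T)^{-1/4}$. Uniformly for $\|y\|\le2\rho$,

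$$\|z\|=1+O(\rho),\qquad\frac{z_3}{\|z\|}=\frac1{\sqrt2}+\frac{y_1-y_3}2+O(\rho^2).$$

By (17), $\|F(y)\|=\rho(1+O(\rho^5))$, and the azimuth of $F(y)$ has a continuous determination

$$\Psi(y)=\frac1{3\sqrt2\,\rho^3}+\frac{y_1-y_3}{6\rho^3}+O(\rho^{-1}). \tag{18}$$

Let $\mathcal T$ be the solid torus of points within distance $\rho/10$ of the circle

$$(y_1^2+y_2^2)^{1/2}=y_3=\rho/\sqrt2.$$

The image $F(\mathcal T)$ lies within $O(\rho^2)$ of this circle, so $F(\mathcal T)\subset\mathcal T$ for large $T$. Let $X$ be the half of $\mathcal T$ with $0\le\theta\le\pi$.

On the face $\theta=0$ of $X$, we have $y_1-y_3\ge-0.15\rho$. On the face $\theta=\pi$, we have $y_1-y_3\le-1.25\rho$. By (18), for large $T$, the minimum of $\Psi$ on the first face exceeds its maximum on the second by at least $1/(6\rho^2)\ge\sqrt T/3$. Between these two values lie $L=\lfloor\sqrt T/20\rfloor$ distinct intervals $I_i=[2\pi n_i,2\pi n_i+\pi]$, with $n_i\in\mathbb Z$.

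Put $X_i=\{y\in X:\Psi(y)\in I_i\}$. Let $\Gamma_i$ consist of the paths in $X_i$ along which $\Psi$ runs from one endpoint of $I_i$ to the other. Every path in $X$ joining its faces has a subpath in every $\Gamma_j$. In turn, $F$ maps every path in $\Gamma_i$ to a path in $X$ joining its faces.

By Lemma 2, $F$ is chaotic on $L$ symbols. Using the sets $X_i\cap F^{-1}(X_j)$, the period map $F^2$ is chaotic on $L^2\ge T/500$ symbols for large $T$. The signal belongs to $\mathcal S(1,T)$ and $T$ is arbitrarily large, so $N_{\rm a}^*(N_0)=\infty$ for every $N_0$. ∎

## V. Implementation Aspects

### A. Bounds for Quadratic Lyapunov Functions

For quadratic $V_p$, inequality (12) gives

$$\mu\le\big(\sqrt{\mu_\infty}+D/\sqrt\kappa\big)^2,$$

and one may define the levels by $\omega_0=\kappa$ and $\sqrt{\omega_{i+1}}=\sqrt{\mu_\infty\omega_i}+D$. Checking (9) then requires only bounds on the Jacobians over ellipsoids. Corollary 2 also suggests a design rule. If the controllers share one matrix $S_p$, the sufficient dwell time grows polynomially in $N_0$ rather than exponentially.

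### B. Admissible Bursts

Consider (5) with a fixed $v$, $0<\|v\|\le1$. Solving (6) for $N_0$ shows that the largest chatter bound compatible with repeatability is

$$\log_2N_{\rm a}+\log_2\log_2N_{\rm a}+O(1)\qquad(N_{\rm a}\to\infty).$$

Doubling the average dwell time thus buys, on average, about one more switch per burst. By contrast, [1, Theorem 2] gives ultimate boundedness of the same system for all $N_0$ at one fixed average dwell time.

## VI. Conclusions

For continuously differentiable subsystems with Hurwitz linearizations, the hypotheses of [1] yield ISS about the nominal motion under sufficiently slow switching. The required average dwell time can grow exponentially with the chatter bound, however close the distinct equilibria are, and its exact order was determined for a planar quadratic pair. Without the Hurwitz hypothesis, it can be infinite. We have shown (4) to be sharp only for $k=1$ and $\mu_\infty=4$, and we have not treated discrete-time systems.

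## Appendix A

*Proof of Lemma 1.* Put

$$\kappa'=\max\{\kappa,2\hat\alpha(\|d\|_\infty)/\lambda\},\qquad W(t)=\max\{V(t),\kappa'\}.$$

By (8), a switch multiplies $W$ by at most $\mu$. Between switches, $W$ is nonincreasing, and $\dot W\le-\lambda W/2$ wherever $W>\kappa'$. In particular, solutions exist for all time.

Call a connected component of $\{W>\kappa'\}$ an *excursion*. An excursion starts either at time $0$ or at a switch preceded by $W=\kappa'$. If it starts at $s$ and contains $t$, then

$$W(t)\le\mu^{N_\sigma(t,s)}e^{-\lambda(t-s)/2}W(s^-)\le\mu^{N_0}e^{-a(t-s)}W(s^-), \tag{19}$$

where $W(0^-)$ means $W(0)$. This proves (i).

For (ii), note that $\kappa'=\kappa$. Consider an excursion starting at $s>0$, a time $t$ in it, and $j=N_\sigma(t,s)$. Since $W(t)>\kappa=W(s^-)$, the first inequality in (19) gives $t-s\le j\tau$. By (2), $j\le N_0+j\tau/N_{\rm a}$, so $j\le M$. The excursion therefore has finite length and contains at most $M$ switches. After its $i$th switch, $W\le\omega_i$.

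Define

$$E(w)=\int_\kappa^w\frac{\ell(u)}u\,du\ge0.$$

Just before the excursion, $E(W)=0$. At its $i$th switch, $E(W)$ increases by at most $\ell(\omega_i)\ln\mu$. Between its switches, $\frac d{dt}E(W)\le-\frac\lambda2\ell(W)$. An excursion with $j$ switches thus satisfies

$$\int\ell(W)\,dt\le\tau\sum_{i=1}^j\ell(\omega_i)\le\tau j\bar\ell_M, \tag{20}$$

where the last step uses the monotonicity of $\ell(\omega_i)$.

Of the excursions meeting a given interval $[s,t]$, all but at most two lie inside it. By (20), those starting at positive times contribute at most $\tau\bar\ell_M(N_\sigma(t,s)+2M)$ to the integral in (ii).

Finally, put $w=\mu^{N_0}\max\{\overline\alpha(r),\kappa\}$. By (19), an excursion starting at time $0$ has $W\le w$ and length at most $a^{-1}\ln(w/\kappa)$. Hence (ii) holds with

$$K(r)=2M\tau\bar\ell_M+a^{-1}\ell(w)\ln(w/\kappa).\qquad∎$$

## Appendix B

*Proof of Lemma 3.* Let $\chi(t;r)$ solve

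$$\dot\chi=100+re^{-t}\sin\chi,\qquad\chi(1;r)=0,$$

and put $\vartheta(r)=\chi(0;r)$. For large $r$ and $0\le t\le1$, the right side is positive at $\chi=0$ and negative at $\chi=-200e/r$. Integrating backward, $\chi$ stays in $[-200e/r,0]$.

The derivatives with respect to $r$ vanish at $t=1$ and satisfy

$$\dot\chi_r=re^{-t}\cos\chi\;\chi_r+e^{-t}\sin\chi,$$

$$\dot\chi_{rr}=re^{-t}\cos\chi\;\chi_{rr}+2e^{-t}\cos\chi\;\chi_r-re^{-t}\sin\chi\;\chi_r^2.$$

The coefficient $re^{-t}\cos\chi$ is positive, so these equations are nonexpanding backward in time. Thus $|\chi_r|\le1$. Since $r|\sin\chi|\le C$, also $|\chi_{rr}|\le C$. This proves the bounds on $\vartheta$.

Consider the plus sign, and write $\Theta(t)=\Theta(t;r,\theta)$. The difference $\delta=\Theta-\chi$ is positive. While $t\le1/2$ and $\Theta\le\pi/3$,

$$\dot\delta\ge\tfrac12re^{-1/2}\delta\ge r\delta/4.$$

If $\Theta$ stayed below $\pi/3$ on $[0,1/2]$, we would have $\delta(1/2)\ge e^{r/40}$, which is impossible for large $r$. So $\Theta$ reaches $\pi/3$ by time $1/2$. On $[\pi/3,2\pi/3]$, its speed is at least $r/4$ for $t\le1$. It therefore enters $I=[2\pi/3,4\pi/3]$ before time $1$.

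The interval $I$ is forward invariant as long as the radius is at least $200$. With $t_*=\ln(R/400)$, both $\Theta(t)$ and $\Theta(t;R,\pi)$ thus lie in $I$ for $1\le t\le t_*$. Since $\cos\le-1/2$ on $I$, their distance $\Delta$ satisfies, almost everywhere,

$$\dot\Delta\le-\tfrac12Re^{-t}\Delta+|r-R|e^{-t}\qquad(1\le t\le t_*),$$

$$\dot\Delta\le Re^{-t}\Delta+|r-R|e^{-t}\qquad(t\ge t_*).$$

Now $\Delta(1)\le\pi$, while

$$\int_1^{t_*}\tfrac12Re^{-t}\,dt\ge R/6-200,\qquad\int_{t_*}^\infty Re^{-t}\,dt=400.$$

Gronwall's inequality gives the assertion.

For the minus sign, the same estimates show that $\Theta$ reaches $-\pi/3$ by time $1/2$. It then crosses $[-2\pi/3,-\pi/3]$ downward, with speed at least $r/4$ for large $r$, and enters $I-2\pi$ before time $1$. The comparison with $\Theta(t;R,-\pi)$ is identical. ∎

## Appendix C

*Proof of Lemma 4.* Use the coordinate $y=x$ in subsystem 1 and $y=H(x-v)$ in subsystem 2. In both cases $y$ obeys (13). A switch acts by

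$$y\mapsto Hy+w,\qquad w\in\{-Hv,v\},\qquad\|w\|\le2.$$

Let $y^i$ be the coordinate at the start of the $i$th arc of the solution from $x=0$, and put $r_i=\|y^i\|$. Thus $y^1=-Hv$ and $0<r_1\le2$. Recall $\psi$ and $u$ from (14).

*Amplification.* If $r_i\ge10$, end the $i$th arc at the first positive time $t_i$ at which $y$ points along $Ju$. If $r_i<10$, use the direction $\pm Ju$ instead, choosing the sign so that $\pm u^{\rm T}w\ge0$ for the coming switch. By (14),

$$y^{i+1}=\pm2e^{-t_i}r_iu+w. \tag{21}$$

We claim that, for every $i$,

$$r_i\le22\qquad\text{or}\qquad\arg y^i\in[\psi/2,3\psi/2]. \tag{22}$$

This holds for $i=1$; assume it for $i$. If $r_i\le22$, then $\dot\theta\ge78$, so $t_i\le2\pi/78<0.1$. Otherwise, $\theta$ moves within $[\psi/2,\psi+\pi/2]$, where $\dot\theta\ge100+r\sin(\psi/2)$. In both cases,

$$t_i<0.1,\qquad t_i\le C/r_i. \tag{23}$$

If $r_i<10$, then (21) and the choice of sign give $1.8r_i\le r_{i+1}\le22$. If $r_i\ge10$, then $r_{i+1}\ge1.8r_i-2\ge1.6r_i$, and $\arg y^{i+1}$ differs from $\psi$ by at most $\arcsin(1/9)<\psi/2$. This proves (22).

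It follows that $\sum_i1/r_i<\infty$. By (21) and (23), $r_{i+1}=2r_i(1+O(1/r_i))$. Hence $r_i/2^i$ converges to a positive limit.

*Aiming.* Keep $t_1,\dots,t_{N-2}$, and redefine the duration of arc $N-1$, which uses subsystem 2. For large $N$, (22) shows that on this arc $\arg y$ increases from $[\psi/2,3\psi/2]$ to $\pi-\psi/2$ in time $O(1/r_{N-1})$.

The matrix $H$ sends $(-3,1)^{\rm T}$, whose angle is $\pi-\psi$, to $(4,0)^{\rm T}$. Since $H$ is invertible, there is a fixed $\epsilon\in(0,\psi/2)$ with the following property. As $\arg y$ traverses $[\pi-\psi-\epsilon,\pi-\psi+\epsilon]$, the angle $\arg Hy$ stays in $(-\pi/4,\pi/4)$ and takes nonzero values of opposite signs at the two ends.

On this part of the arc, $x=Hy+v$ satisfies

$$\arg x-\vartheta(\|x\|)=\arg Hy+O(1/r_{N-1}).$$

By the intermediate value theorem, the left side vanishes at some positive time, which we take as $t_{N-1}$. Then (23) still holds, and $R$ is within constant factors of $r_{N-1}$, hence of $2^N$.

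*Distortion.* On the $i$th arc, $\|\partial_xf_\sigma\|\le C(1+r_i)$ within distance one of the constructed solution. By (23), the integral of this bound over the burst is at most $CN$, and the burst lasts at most $N/10$.

By Gronwall's inequality, solutions starting within $e^{-CN}$ of the origin stay within distance one of the constructed solution. Along them, all transition matrices and their inverses have norm at most $e^{CN}$. The second derivatives of the vector fields are constant, so the second variational equation gives $\|D^2B\|\le e^{CN}$ after enlarging $C$. Since $R\ge2^N/C$, these bounds have the stated form. ∎
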